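\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{\textbf{A}\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Sr}{\mathsf{S}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\SW}{\mathbf{SW}}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\us}{u^\star_\sharp}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\Hol}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
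\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dive}{div}

\title{Sliced-Wasserstein Generative Models Attain the Minimax Rate\\ on Unknown Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models are often trained by minimizing the Sliced-Wasserstein (SW) distance to the data, because this loss needs only sorting and no discriminator. Since SW is much weaker than the Wasserstein distance, one may expect to pay for this convenience in accuracy. We show that the rate of convergence does not suffer. Suppose that the data come from an $\alpha$-H\"older embedding of a $k$-dimensional latent manifold into $\R^d$, with $\alpha\ge2$ and $k\ge3$. We prove that minimizing the SW distance of order two over a H\"older ball of generators recovers the distribution in Wasserstein distance at the minimax rate $n^{-\alpha/(2\alpha+k-2)}$. This holds up to a factor smaller than $\sqrt{\log n}$ for every embedding, and up to a constant for generic embeddings. We then show that $n^{(k-1)/(2\alpha+k-2)}$ random projections suffice, up to logarithms, and that this exponent cannot be lowered if the guarantee is to cover all near-minimizers. None of these exponents depends on the ambient dimension.
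\end{abstract}

\section{Introduction}

An implicit generative model represents a distribution on $\R^d$ as the law $\mu_g$ of $g(Z)$, where $Z$ is a latent variable and $g$ belongs to a class $\Theta$ of generators. Given i.i.d.\ observations $Y_{1:n}$ with law $\mu_\star$ and empirical measure $\hat\mu_n$, minimum distance estimation selects
\begin{equation}\label{eq:mde}
\hat g\in\operatorname{argmin}_{g\in\Theta}\mathbf D(\hat\mu_n,\mu_g).
\end{equation}
In a Wasserstein generative adversarial network (GAN) \cite{arjovsky}, evaluating $\mathbf D$ requires training a discriminator. The Sliced-Wasserstein (SW) distance \cite{rabin,bonnotte} replaces this step by projecting and sorting, which has made it a popular loss for generative modeling \cite{deshpande}.

Nadjahi, Durmus, \c{S}im\c{s}ekli and Badeau \cite{nadjahi19} began the statistical study of \eqref{eq:mde} with the SW distance. They proved consistency and, for a fixed finite-dimensional model, a limit theorem at rate $\sqrt n$. They left open the behavior of estimators computed from finitely many projections. Later work showed that the empirical measure converges in SW at rates that do not depend on the dimension \cite{nadjahi20,manole}. These results do not say how well a rich model learns $\mu_\star$, because a small error in SW is compatible with a much larger Wasserstein error. For general measures, the best exponents comparing the two distances degrade with $d$ \cite{bonnotte,carlier,nws}.

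There is a precise benchmark for this question. For distributions generated by an $\alpha$-H\"older embedding of a $k$-dimensional manifold, $k\ge3$, the minimax rate in Wasserstein distance is
\begin{equation}\label{eq:rate}
n^{-\alpha/(2\alpha+k-2)},
\end{equation}
see \cite{nwb,divol,tang}. Divol \cite{divol} attains it by estimating the manifold and then a density on it. St\'ephanovitch, Aamari and Levrard \cite{sal} proved that a GAN attains it in $\W_1$ up to a power of $\log n$. They use a class of discriminators designed for the smoothness and the sample size, and an interpolation inequality between H\"older integral probability metrics, extended in \cite{steph}. For losses built from one-dimensional projections, the closest result that we know is due to Gerber, Jiang, Polyanskiy and Sun \cite{gerber}. For smooth densities on $\R^d$, they show that minimizing the halfspace discrepancy or the energy distance gives the minimax rate in total variation with $d$ replaced by $d+1$, and they modify the loss to reduce this gap. Park and Slep\v{c}ev \cite{park} relate $\SW_2$ to a negative Sobolev norm, also for measures with a density on $\R^d$.

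In this paper, we prove that the ordinary SW estimator of order two attains the rate \eqref{eq:rate} in $\W_2$ (Theorem~\ref{thm:main}). The loss is at most a factor $\sqrt{\log n}$, and only a constant for an open and dense set of embeddings. The estimator uses no discriminator, no smoothing of the data and no preliminary estimate of the manifold. When the latent space is a sphere, it minimizes over a whole H\"older ball, with no injectivity constraint. The same rate holds with finitely many generated samples and with about $n^{(k-1)/(2\alpha+k-2)}$ random projections, drawn once. Theorem~\ref{thm:ghost} shows that this exponent is sharp for near-minimizers. This answers the question of \cite{nadjahi19} on finitely many projections for smooth generators.

The proof has three main parts. First, the usual bound $\SW_2(\mu_{\hat g},\mu_\star)\lesssim n^{-1/2}$ only leads to \eqref{eq:rate} with $k+1$ in place of $k$. We show instead that the model contains a generator which is polynomially closer to the \emph{data} than $n^{-1/2}$, and we compare $\hat g$ with that generator. Second, we prove an interpolation inequality between $\W_2$ and $\SW_2$ for measures on two different manifolds. The obstacle is that $\SW_2$ is insensitive near hyperplanes where the projected density is large, and this density may be unbounded. A Schur test along secant lines of the manifold shows that the cost is at most logarithmic. Third, we compare the smoothed loss with an average of orthogonal projectors. A matrix Chernoff bound then handles random directions for all generators at once, without any entropy estimate.

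\section{Preliminaries and Technical Background}

We fix integers $3\le k<d$ and a real number $\alpha\ge2$, and put $\beta=\alpha-1$. The latent space $\Z$ is a smooth, compact, connected Riemannian manifold of dimension $k$ without boundary, such as a sphere or a torus. Its distance is $d_\Z$, and its volume measure $U$ has mass one.

\textbf{Generators.} For $t=j+s$ with $j$ an integer and $s\in(0,1]$, the $\Hol^t$ norm on $\R^k$ is the sum of the uniform norms of the derivatives of order at most $j$ and of the $s$-H\"older seminorms of those of order $j$. Thus $\Hol^2=C^{1,1}$. On a compact manifold, we fix a finite atlas with a smooth partition of unity and add up the norms of the pieces. For $g:\Z\to\R^d$, let $\mu_g=g_\sharp U$ and
\[
\iota(g)=\inf_{z\ne z'}\frac{|g(z)-g(z')|}{d_\Z(z,z')}.
\]
Fix $0<R_0<R$. If $\Z$ is simply connected, the model is the ball
\[
\Theta=\{g:\Z\to\R^d\ :\ \|g\|_{\Hol^\alpha}\le R\}.
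\]
Otherwise, we also require $\iota(g)\ge1/R$ in the definition of $\Theta$. The data-generating map will belong to
\[
\Theta_\star=\{g\ :\ \|g\|_{\Hol^\alpha}\le R_0,\ \iota(g)\ge1/R_0\}.
\]
Both sets are compact in $C^1$, and the elements of $\Theta_\star$ are embeddings.

\textbf{Sliced-Wasserstein distance.} We write $\W_p$ for the Wasserstein distance of order $p$, $\sig$ for the uniform law on $\Sph$, and $u^\star=\ps u\cdot$. Let $u_1,\dots,u_L$ be i.i.d.\ with law $\sig$ and independent of the data. Define
\[
\SW_2^2(\mu,\nu)=\int\W_2^2(\us\mu,\us\nu)\,\dd\sig(u),\qquad
\SW_{2,L}^2(\mu,\nu)=\frac1L\sum_{i=1}^L\W_2^2(u^\star_{i\sharp}\mu,u^\star_{i\sharp}\nu),
\]
and $\SW_{2,\infty}=\SW_2$. All of these satisfy the triangle inequality.

\textbf{Estimators.} Let $\hat\mu_{g,m}$ be the empirical measure of $m$ fresh samples from $\mu_g$, with $\hat\mu_{g,\infty}=\mu_g$. We consider any measurable $\hat g\in\Theta$ such that
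\begin{equation}\label{eq:est}
\mathcal L(\hat g)\le\inf_{g\in\Theta}\mathcal L(g)+\eopt,\qquad
\mathcal L(g)=\E\big[\SW_{2,L}(\hat\mu_n,\hat\mu_{g,m})\,\big|\,Y_{1:n},u_{1:L}\big].
\end{equation}
The optimization error $\eopt\ge0$ may be random. For $L=\infty$ and $\eopt=0$, this is the minimum Sliced-Wasserstein estimator (MSWE) of \cite{nadjahi19} if $m=\infty$, and the minimum expected Sliced-Wasserstein estimator (MESWE) if $m<\infty$. The loss $\mathcal L$ is $1$-Lipschitz for the uniform norm. Hence minimizers exist, and one may minimize over any $\eopt$-dense subset of $\Theta$, for instance a family of neural networks.

\textbf{Transversal embeddings.} A hyperplane is tangent to a submanifold $\M$ if it contains $x+T_x\M$ for some $x\in\M$. We call an embedding $g$ \emph{transversal} if every affine $(k-1)$-plane of $\R^d$ lies in some hyperplane that is not tangent to $g(\Z)$. This is a property of the image only. It will be used solely to remove logarithms, and it is generic.

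\begin{proposition}\label{prop:generic}
Transversal embeddings form a $C^1$-open set. There is $N=N(d,k)$ such that, for every embedding $g\in\Hol^2$ and Lebesgue-almost every sufficiently small polynomial map $q:\R^d\to\R^d$ of degree at most $N$, the embedding $g+q\circ g$ is transversal.
\end{proposition}

\textbf{Notation.} We set
\[
h_n=n^{-1/(2\alpha+k-2)},\qquad \epsilon_n=(h_n/n)^{1/2}=h_n^{\alpha+(k-1)/2},
\]
so that \eqref{eq:rate} equals $h_n^\alpha$. The constants $c,C>0$, and those hidden in $\lesssim$, may depend on $\Z,d,\alpha,R_0,R$ and on the set of generators named in a statement. They never depend on $n$, $m$, $L$ or on a scale parameter.

\section{Minimax Guarantees for Minimum Sliced-Wasserstein Estimators}

We first compare the two distances on the model and bound the minimal value of the loss. The rate of convergence follows from these two results. All proofs are in Appendix~\ref{app:proofs}.

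\subsection{Comparison of the Wasserstein and Sliced-Wasserstein distances}

\begin{theorem}[Interpolation inequality]\label{thm:comp}
Let $\K\subset\Theta$ be a $C^1$-compact set of embeddings. Put $\Lambda(h)=\log(\ee/h)$, or $\Lambda(h)=1$ if all elements of $\K$ are transversal. There is $C$ with the following property. Let $h\in(0,1]$, let $\M$ be the image of an element of $\K$, and let
\[
L\ge C\,h^{-(k-1)}\Lambda(h)\log(\ee/h).
\]
Then with probability at least $1-Ch^\alpha$, and surely if $L=\infty$,
\begin{equation}\label{eq:comp}
\W_2(\mu_g,\mu_{g'})\le C\Big(h^\alpha+h^{-(k-1)/2}\Lambda(h)^{1/2}\,\SW_{2,L}(\mu_g,\mu_{g'})\Big)
\end{equation}
simultaneously for all $g\in\K$ with image $\M$ and all $g'\in\Theta$.
\end{theorem}

In the transversal case with $L=\infty$, optimizing in $h$ gives
\[
\W_2(\mu_g,\mu_{g'})\lesssim\SW_2(\mu_g,\mu_{g'})^{2\alpha/(2\alpha+k-1)}.
\]
The exponent involves only the latent dimension, although the directions are uniform on $\Sph$. Inserting $\SW_2\approx n^{-1/2}$ gives $n^{-\alpha/(2\alpha+k-1)}$, which is the same loss of one dimension as in \cite{gerber}. To reach \eqref{eq:rate}, we need two elements of the model at distance $\epsilon_n$.

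\subsection{Goodness of fit}

\begin{assumption}\label{A1}
The observations are i.i.d.\ with law $\mu_\star=\mu_{g_\star}$ for some $g_\star\in\Theta_\star$.
\end{assumption}

For the torus, this is essentially the manifold model of \cite{sal}. The inequality $R_0<R$ places the true parameter in the interior of the model, as in the limit theorem of \cite{nadjahi19}.

\begin{theorem}[Fit below the sampling error]\label{thm:fit}
Assume \textbf{A}\ref{A1}. There is $\tilde g\in\Theta$, depending on $g_\star$ and $Y_{1:n}$, with $\tilde g(\Z)=g_\star(\Z)$ and $\iota(\tilde g)\ge1/R$, such that
\begin{equation}\label{eq:fit}
\sup_{u\in\Sph}\E\,\W_2^2(\us\hat\mu_n,\us\mu_{\tilde g})\le C\epsilon_n^2,\qquad
\E\,\W_2^2(\mu_{\tilde g},\mu_\star)\le Ch_n^{2\alpha}.
\end{equation}
Moreover, $\E\,\W_2^2(\us\hat\mu_{g,m},\us\mu_g)\le C/m$ for all $g\in\Theta$ and $u\in\Sph$.
\end{theorem}

In a finite-dimensional model, the goodness-of-fit statistic is of order $n^{-1/2}$ \cite{nadjahi19}. Here it is $O(\epsilon_n)=o(n^{-1/2})$, because the model can reproduce the sampling noise at all scales above $h_n$. A related phenomenon is known for nonparametric maximum likelihood \cite{nickl}.

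\subsection{Rate of convergence of MSWE and MESWE}

We can now state the main result. Its second part uses the following assumption.

\begin{assumption}\label{A2}
The map $g_\star$ belongs to a fixed $C^1$-compact set $\K\subset\Theta_\star$ of transversal embeddings.
\end{assumption}

\begin{theorem}[Minimax optimality]\label{thm:main}
Assume \textbf{A}\ref{A1} and $n\ge2$. Let $\hat g$ satisfy \eqref{eq:est} with $\epsilon_n^{-2}\le m\le\infty$ and $\E\,\eopt\le C_0\epsilon_n$. The constants below may depend on $C_0$.
\begin{enumerate}
\item[(i)] If $n^{(k-1)/(2\alpha+k-2)}(\log n)^2\le L\le\infty$, then, uniformly in $g_\star\in\Theta_\star$,
\[
\E\,\W_2(\mu_{\hat g},\mu_\star)\le C\,n^{-\alpha/(2\alpha+k-2)}(\log n)^{\alpha/(2\alpha+k-1)}.
\]
\item[(ii)] If \textbf{A}\ref{A2} holds and $n^{(k-1)/(2\alpha+k-2)}\log n\le L\le\infty$, then, uniformly in $g_\star\in\K$,
\[
\E\,\W_2(\mu_{\hat g},\mu_\star)\le C\,n^{-\alpha/(2\alpha+k-2)}.
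\]
\item[(iii)] Let $\|g_0\|_{\Hol^\alpha}<R_0$ and $\iota(g_0)>1/R_0$, and let $\mathcal V$ be a $C^1$-neighborhood of $g_0$ in $\Theta_\star$. Every estimator $\hat\mu$ based on $Y_{1:n}$ satisfies
\[
\sup_{g_\star\in\mathcal V}\E\,\W_1(\hat\mu,\mu_\star)\ge c\,n^{-\alpha/(2\alpha+k-2)}.
\]
\end{enumerate}
\end{theorem}

Part (iii) is a local form of the known lower bound \cite{nwb,divol,tang}. By Proposition~\ref{prop:generic}, small closed neighborhoods of a transversal embedding satisfy \textbf{A}\ref{A2}. Hence MSWE and MESWE are minimax optimal up to a constant, in both $\W_1$ and $\W_2$, near each transversal $g_0$ as in (iii).

\subsection{The number of projections}

Monte Carlo bounds control the additive error of $\SW_{2,L}^2$ at order $L^{-1/2}$ \cite{nadjahi20,xu}. Reaching accuracy $\epsilon_n$ in that way would take more than $n$ directions, whereas Theorem~\ref{thm:main} needs only $o(n)$. Identifiability from finitely many directions was studied for discrete measures in \cite{tanguy}. The next result gives the limit of resolution for smooth generators, however the directions are chosen.

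\begin{theorem}[Sharpness of the number of projections]\label{thm:ghost}
Let $\Z$ be a sphere and let $R_0$ be large enough. There are a smooth transversal $g_0\in\Theta_\star$ and constants $c,C$ such that the following holds for all $1\le L<\infty$ and all fixed $u_1,\dots,u_L\in\Sph$.
\begin{enumerate}
\item[(i)] Some $g_1\in\Theta_\star$ satisfies $\SW_{2,L}(\mu_{g_0},\mu_{g_1})=0$ and $\W_1(\mu_{g_0},\mu_{g_1})\ge cL^{-\alpha/(k-1)}$.
\item[(ii)] If $g_\star=g_0$ and $m\ge\epsilon_n^{-2}$, some $\hat g$ satisfies \eqref{eq:est} with $\E\,\eopt\le C\epsilon_n$ and has $\E\,\W_1(\mu_{\hat g},\mu_\star)\ge cL^{-\alpha/(k-1)}$.
\end{enumerate}
\end{theorem}

Thus the conclusion of Theorem~\ref{thm:main}(ii), which covers all near-minimizers, requires $L\gtrsim n^{(k-1)/(2\alpha+k-2)}$.

\section{Conclusion}

For smooth generators, replacing an adversarial loss by the Sliced-Wasserstein distance of order two preserves the minimax rate, up to a constant for generic embeddings and up to $\sqrt{\log n}$ for all of them. The latent dimension governs both the rate and the number of projections that is needed. Some questions remain. Our constants depend on $d$, the model is well specified with known $\alpha$ and $\Z$, and we do not study algorithms for solving \eqref{eq:est}. We have not shown that the logarithm in Theorem~\ref{thm:main}(i) is necessary, nor that Theorem~\ref{thm:ghost}(ii) holds for exact minimizers.

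\appendix

\section{Preliminaries}

We collect the standard results used in the proofs. Throughout, $0/0=0$.

\textbf{Transport and negative Sobolev norms.} On a Riemannian manifold, $\W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$, where the norm is dual to $(\int|\nabla\varphi|^2\dd\mu)^{1/2}$ \cite{peyre}. In particular, if $\mu,\nu$ are compactly supported laws on $\R$ with distribution functions $F_\mu,F_\nu$, and $\mu\ge p(t)\dd t$ with $p\ge0$, then
\begin{equation}\label{eq:peyre}
\W_2^2(\mu,\nu)\le4\int\frac{(F_\mu-F_\nu)^2}{p}\,\dd t.
\end{equation}

\textbf{Heat semigroup.} For $j\ge0$, let $P_j$ be the heat operator of $\Z$ at time $4^{-j}$, and let $P_{-1}\varphi=\int\varphi\,\dd U$. These are commuting symmetric Markov operators. The kernel of $P_j$ is at most $C2^{jk}$, and $\|P_j\varphi\|_{C^t}\le C_t2^{jt}\|\varphi\|_\infty$ for integers $t\ge0$. For $j\ge0$, the spectral theorem gives $\|(P_j-P_{j-1})\varphi\|_{\dot H^{-1}(U)}\lesssim2^{-j}\|\varphi\|_2$. For a set $A$ of finite perimeter,
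\begin{equation}\label{eq:buser}
\|(I-P_j)1_A\|_2^2\le\|(I-P_j)1_A\|_1\lesssim2^{-j}\Per(A),\qquad j\ge-1.
\end{equation}
For $j\ge0$ this is the semigroup inequality of \cite{ledoux}, and for $j=-1$ it is the $L^1$ Poincar\'e inequality.

\textbf{Littlewood--Paley decomposition} \cite{triebel}. On $\R^k$, write $I=\sum_{j\ge0}\Pi_j$, where $\Pi_0$ is convolution with a Schwartz function and, for $j\ge1$ and $r=2^{-j}$,
\[
\Pi_j\varphi(z)=r^{-k}\int\kappa\Big(\frac{z'-z}r\Big)\varphi(z')\,\dd z',\qquad\kappa(y)=\int\tilde\kappa(\eta)\ee^{\ii\ps\eta y}\dd\eta.
\]
Here $\tilde\kappa$ is smooth and supported in $\{1/2\le|\eta|\le2\}$. For $1\le p\le\infty$ and $\varphi$ supported in a fixed ball, $\|\Pi_j\varphi\|_p\lesssim2^{-jt}\|\varphi\|_{\Hol^t}$. Let $\Sr$ be a smooth closed manifold with a finite partition of unity $(\chi)$ subordinate to charts. The operator $\nabla\Delta_\Sr^{-1}$ is pseudodifferential of order $-1$, so it maps $B^{-1}_{p,1}$ into $B^0_{p,1}\subset L^p$. That is, for $a$ of mean zero,
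\begin{equation}\label{eq:besov}
\|\nabla\Delta_\Sr^{-1}a\|_p\lesssim\sum_\chi\sum_{j\ge0}2^{-j}\|\Pi_j(\chi a)\|_p,\qquad1\le p\le\infty.
\end{equation}

\textbf{Matrix Chernoff bound} \cite{tropp}. Let $B_1,\dots,B_L$ be i.i.d.\ positive semidefinite $N\times N$ matrices with mean $I$ and norm at most $b$. Then $L^{-1}\sum_iB_i\succeq I/2$ with probability at least $1-N\ee^{-L/(8b)}$.

\section{Preliminary results}\label{app:prelim}

\subsection{Perturbing a generator}

We say that $f:\Z\to\R$ is a \emph{$\delta$-perturbation at scale $h\in(0,1]$} if $\int f\,\dd U=0$ and $\|f\|_{C^t}\le\delta h^{\beta-t}$ for all integers $0\le t\le\alpha+2$. The next lemma is a quantitative form of Moser's construction \cite{moser}.

\begin{lemma}\label{lem:moser}
Let $\delta$ be small enough and let $f_1,f_2$ be $\delta$-perturbations, possibly at different scales. There is a diffeomorphism $\Phi$ of $\Z$ with $\Phi_\sharp U=(1+f_1+f_2)U$ such that, for all $g\in\Hol^\alpha$,
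\[
\|g\circ\Phi\|_{\Hol^\alpha}\le(1+C\delta)\|g\|_{\Hol^\alpha},\quad
\iota(g\circ\Phi)\ge(1-C\delta)\iota(g),\quad
\|g\circ\Phi-g\|_{C^1}\le C\delta\|g\|_{\Hol^\alpha}.
\]
\end{lemma}

\begin{proof}
Order the scales so that $h_1\ge h_2$, and put $b_i=-\nabla\Delta_\Z^{-1}f_i$. Then $\|b_i\|_\infty\lesssim\delta h_i^\beta$. Schauder's estimate gives $\|b_i\|_{\Hol^\alpha}\lesssim\delta$; when $\alpha$ is an integer, apply it at the exponents $\alpha\pm1/2$ and interpolate. For $s\in[0,1]$, consider the vector fields
\[
V_{1,s}=\frac{b_1}{1+sf_1},\qquad V_{2,s}=\frac{b_2}{1+f_1+sf_2}.
\]
By the continuity equation, the time-one flow of $V_1$ sends $U$ to $(1+f_1)U$, and that of $V_2$ sends $(1+f_1)U$ to $(1+f_1+f_2)U$. Let $\Phi$ be their composition. The product and composition estimates in H\"older spaces, together with $\beta\ge1$, give
\[
\|V_{i,s}\|_{\Hol^\alpha}\lesssim\|b_i\|_{\Hol^\alpha}+\|b_i\|_\infty(1+\delta/h_i)\lesssim\delta.
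\]
By Gronwall's lemma, $\Phi=\mathrm{id}+O(\delta)$ in $\Hol^\alpha$ in each chart. This gives the last two inequalities. For the first one, let $\chi$ belong to the partition of unity and write
\[
\chi\,(g\circ\Phi)=(\chi g)\circ\Phi+(\chi-\chi\circ\Phi)\,g\circ\Phi.
\]
By the chain rule, the first term has norm at most $(1+C\delta)\|\chi g\|_{\Hol^\alpha}$ in the chart of $\chi$. The second has norm at most $C\delta\|g\|_{\Hol^\alpha}$.
\end{proof}

\subsection{Graph representation}

In the rest of Appendix~\ref{app:prelim}, we fix an embedding $g_0\in\Theta$ with image $\M_0$, and constants may depend on it. We put $\Lambda(h)=\log(\ee/h)$; if $g_0$ is transversal, we may take $\Lambda=1$ instead.

Mollifications of $g_0$ converge in $C^1$ and are bounded in $C^2$, so their images have reach bounded below. We can therefore fix a smooth closed submanifold $\Sr$ whose nearest-point projection $\pi$ is smooth on an open tube containing $\M_0$, and such that $\pi\circ g_0:\Z\to\Sr$ is a diffeomorphism. Let $\vol$ be the volume measure of $\Sr$.

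\begin{lemma}\label{lem:graph}
There is $\delta_0>0$ such that, if $g\in\Theta$ and $\SW_2(\mu_g,\mu_{g_0})\le\delta_0$, then $\mu_g=G_\sharp(\rho\vol)$, where $G:\Sr\to\R^d$ and $\rho:\Sr\to(0,\infty)$ satisfy
\[
\pi\circ G=\mathrm{id},\qquad\|G\|_{\Hol^\alpha}+\|\rho\|_{\Hol^\beta}+\|1/\rho\|_\infty\le C.
\]
The map $G$ is determined by $g(\Z)$. As $\SW_2(\mu_g,\mu_{g_0})\to0$, the pair $(G,\rho)$ converges in $C^1\times C^0$ to the pair $(G_0,\rho_0)$ of $g_0$.
\end{lemma}

\begin{proof}
Let $g_i\in\Theta$ satisfy $\SW_2(\mu_{g_i},\mu_{g_0})\to0$. Along a subsequence, $g_i\to g\in\Theta$ in $C^1$, and $\mu_g=\mu_{g_0}$ because $\SW_2$ is a distance. Hence $g(\Z)=\M_0$, and $T=g_0^{-1}\circ g$ is a $C^1$ map of $\Z$ onto itself that preserves $U$. For each closed ball $B$,
\[
U(B)\le U(T^{-1}(TB))=U(TB)\le\int_B|\det DT|\,\dd U.
\]
So $|\det DT|\ge1$ everywhere and $T$ is a covering map. It is injective, either because $\Z$ is simply connected or because $\iota(g)>0$. Thus $\pi\circ g$ is a diffeomorphism. For large $i$, the maps $\pi\circ g_i$ are then diffeomorphisms whose inverses are bounded in $\Hol^\alpha$. Take $G_i=g_i\circ(\pi\circ g_i)^{-1}$ and let $\rho_i$ be the Jacobian of $(\pi\circ g_i)^{-1}$. These satisfy uniform bounds and converge to a pair representing $\mu_{g_0}$. Such a pair is unique. Since every sequence has a subsequence with these properties, the lemma follows.
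\end{proof}

From now on, $\mu=G_\sharp(\rho\vol)$ and $\nu=G'_\sharp(\rho'\vol)$ are two measures as in Lemma~\ref{lem:graph}, and $\M=G(\Sr)$. The maps $G,G'$ are uniformly bi-Lipschitz. As in \cite{sal,steph}, we separate the change of support from the change of density:
\[
w=G'-G,\qquad a=\rho'-\rho,\qquad b=-\nabla\Delta_\Sr^{-1}a,\qquad X_p=\|w\|_{L^p(\Sr)}+\|b\|_{L^p(\Sr)}.
\]
The vector $w(z)$ is normal to $\Sr$ at $z$, and $a=-\dive b$. By Lemma~\ref{lem:graph}, $X_\infty\to0$ when $\mu$ and $\nu$ tend to $\mu_{g_0}$.

The flow $(T_s)$ of the Lipschitz field $b/(\rho+sa)$ sends $\rho\vol$ to $(\rho+sa)\vol$. Draw $z$ from $\rho\vol$ and set $Y=G(z)$ and $Y'=G'(T_1z)$. Then $|Y-Y'|\lesssim|w(z)|+\int_0^1|b(T_sz)|\dd s$. We obtain a single coupling of $\mu$ and $\nu$ with
\begin{equation}\label{eq:coupling}
\|Y-Y'\|_{L^p}\lesssim X_p\quad\text{for both }p=2\text{ and }p=\infty.
\end{equation}

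We will use one more elementary fact. If $\varphi$ is bounded in $\Hol^2(\Sr)$ and $c>0$ is fixed, then
\begin{equation}\label{eq:slab}
\vol\{|\varphi-t|\le s,\ |\nabla\varphi|\ge c\}\lesssim s\qquad(t\in\R,\ s>0).
\end{equation}
Indeed, $\{|\nabla\varphi|\ge c\}$ is covered by a bounded number of coordinate balls, on each of which some directional derivative of $\varphi$ is bounded below, and Fubini's theorem applies.

\subsection{Test functions}\label{sec:test}

Fix a finite partition of unity of $\Sr$. Each of its elements $\chi$ is compactly supported in a coordinate ball, which we identify with a ball $\mathsf O\subset\R^k$. On $\mathsf O$, write $\dd\vol=\vartheta(z)\dd z$ and fix a smooth orthonormal normal frame $E(z)\in\R^{d\times(d-k)}$. The chart and the frame are taken smooth up to the boundary. Write $w=E\bar w$. Since $D\pi(G(z))$ is a left inverse of $DG(z)$ and vanishes on the range of $E(z)$, the matrix $A_z=[DG(z),E(z)]$ and its inverse are uniformly bounded.

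Let $(e_0,e)$ be a canonical basis vector of $\R\times\R^{d-k}$. In any ball of $\R^{d-k}$, there is a complex function $p\in C_c^\infty$ with $\int p=e_0$ and $\int\ii\zeta p(\zeta)\dd\zeta=e$. Given a family $p_{z,\eta}$ of functions with these moments, define for $z\in\supp\chi$
\[
\psi_z(x)=\iint\tilde\kappa(\eta)p_{z,\eta}(\zeta)\,\ee^{\ii\ps{(\eta,\zeta)}{A_z^{-1}x}}\dd\eta\,\dd\zeta=\int q_z(\xi)\ee^{\ii\ps\xi x}\dd\xi,
\]
where the second form comes from the substitution $\xi=A_z^{-\top}(\eta,\zeta)$. For all $y\in\R^k$,
\begin{equation}\label{eq:jet}
\psi_z(DG(z)y)=e_0\kappa(y),\qquad E(z)^\top\nabla\psi_z(DG(z)y)=\kappa(y)e.
\end{equation}
In general, we take $p_{z,\eta}$ to be one fixed function.

When $g_0$ is transversal, we make a better choice. Let $\mathcal T$ be the compact set of $(u,t)\in\Sph\times\R$ such that $\{u^\star=t\}$ is tangent to $\M_0$. Suppose first that $G=G_0$, and let $(z,\eta)\in\supp\chi\times\supp\tilde\kappa$. The plane $G_0(z)+DG_0(z)\eta^\perp$ lies in a hyperplane that is not tangent to $\M_0$. If $\xi$ is normal to this hyperplane, then $DG_0(z)^\top\xi$ is a nonzero multiple of $\eta$. After rescaling, $\xi=A_z^{-\top}(\eta,\zeta)$ for some $\zeta$. The condition $(\xi,\ps\xi{G_0(z)})/|\xi|\notin\mathcal T$ is open in $(z,\eta,\zeta)$. By compactness, we may take $p_{z,\eta}=\sum_i\theta_i(z,\eta)p_i$, with a finite smooth partition of unity $(\theta_i)$ and functions $p_i$ supported in small balls, so that for some $c_{\mathcal T}>0$,
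\begin{equation}\label{eq:avoid}
\dist\big((u,\ps u{G(z)}),\mathcal T\big)\ge2c_{\mathcal T}\quad\text{whenever }q_z(\xi)\ne0\text{ and }u=\xi/|\xi|.
\end{equation}
After reducing $c_{\mathcal T}$ and $\delta_0$, the same family $p_{z,\eta}$ gives \eqref{eq:avoid} for all $G$ in Lemma~\ref{lem:graph}.

In both cases, each derivative of $q_z$ is uniformly bounded, and
\begin{equation}\label{eq:support}
\supp q_z\subset\{\xi:\ 1/C_1\le|\xi|\le C_1,\ |DG(z)^\top\xi|\ge1/2\}.
\end{equation}
We write $\psi_{z,r}(x)=\psi_z((x-G(z))/r)$.

\subsection{A weighted discrepancy and random directions}

Fix a smooth radial probability density $K$ on $\R^d$, supported in a ball of radius at most one, so small that its Fourier transform satisfies $\widehat K\ge1/2$ on $\{|\xi|\le C_1\}$. Let $K_h=h^{-d}K(\cdot/h)$. Let $\lambda$ be the density of the convolution of $G_\sharp\vol$ with the uniform law on $B(0,3h)$, and let $\ell_u$ be the density of $\us\lambda$. Then
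\begin{gather}
\lambda(x)\gtrsim h^{-d}\mu(B(x,2h)),\label{eq:lam}\\
h^{-1}\mu\{|u^\star-t|\le2h\}\lesssim\ell_u(t)\lesssim h^{-1}\vol\{|\ps uG-t|\le3h\}.\label{eq:ell}
\end{gather}
Define
\[
H_u(t)=\int_{\{u^\star\le t\}}K_h*(\nu-\mu)\,\dd x,\qquad
Q_{h,u}^2=\int\frac{H_u(t)^2}{\ell_u(t)}\,\dd t,\qquad Q_h^2=\int Q_{h,u}^2\,\dd\sig(u).
\]

\begin{lemma}\label{lem:sampling}
There are $c_1>0$ and $N$ such that, for all $h\le c_1$ and $\gamma\in(0,1]$, the following holds on an event that depends only on $\M,h,\gamma$ and has probability at least $1-Ch^{-N}\ee^{-\gamma L/16}$. For all $\mu$ with support $\M$ and all $\nu$ as above with $X_\infty\le c_1h$,
\[
Q_h\lesssim\SW_{2,L}(\mu,\nu)+\sqrt\gamma\,X_2+h^{\alpha+k}.
\]
For $L=\infty$, this holds surely.
\end{lemma}

\begin{proof}
Choose $c_1$ so that the coupling \eqref{eq:coupling} satisfies $|Y-Y'|\le h$. Put $Y_s=Y+s(Y'-Y)$ and define the flux
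\[
J(x)=\E\int_0^1(Y'-Y)K_h(x-Y_s)\,\dd s.
\]
Then $\dive J=-K_h*(\nu-\mu)$. By Cauchy--Schwarz and \eqref{eq:lam},
\[
|J(x)|^2\lesssim\lambda(x)\,\E\int_0^1|Y'-Y|^2K_h(x-Y_s)\,\dd s,\qquad\text{so}\qquad\int\frac{|J|^2}\lambda\lesssim\E|Y-Y'|^2\lesssim X_2^2.
\]
We repeat this computation on the line, with the marginal of $K_h$, the lower bound in \eqref{eq:ell}, and the monotone coupling of $\us\mu$ and $\us\nu$. That coupling is optimal for both $\W_2$ and $\W_\infty$, so its displacements are at most $h$. Its flux is $-H_u$. We get
\begin{equation}\label{eq:QW}
Q_{h,u}\lesssim\W_2(\us\mu,\us\nu)\quad\text{for every }u.
\end{equation}
This settles the case $L=\infty$.

In $\mathcal H=L^2(\lambda;\R^d)$, let $\mathcal P_u$ be the orthogonal projector onto the fields of the form $x\mapsto\varphi(\ps ux)u$. It maps $v$ to $u$ times the conditional expectation of $\ps uv$ given $u^\star$. By the divergence theorem, the integral of $\ps uJ$ over $\{u^\star=t\}$ is $-H_u(t)$. Hence $v=J/\lambda$ satisfies
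\[
\|\mathcal P_uv\|_{\mathcal H}=Q_{h,u},\qquad\|v\|_{\mathcal H}\lesssim X_2.
\]
Take a grid of cubes of diameter $h^{d+\alpha+k}$, and keep those that meet the $2h$-neighborhood of $\M$. They cover the support of $J$, and $\lambda\gtrsim h^{k-d}\ge1$ on them. Let $\mathcal H_0$ be the space of fields $J_0/\lambda$, where $J_0$ is constant on each of these cubes and zero elsewhere. It depends only on $\M$ and $h$, and has dimension at most $Ch^{-N}$ with $N=d(d+\alpha+k)$. Since $|\nabla J|\lesssim h^{-d}$, some $v_0\in\mathcal H_0$ satisfies $\|v-v_0\|_{\mathcal H}\lesssim h^{\alpha+k}$.

We finish with a regularized comparison of the kind used for random features \cite{bach}. Let $B_u$ be the compression of $\mathcal P_u$ to $\mathcal H_0$, and let $B=\int B_u\,\dd\sig(u)$. The matrices $(B+\gamma)^{-1/2}(B_{u_i}+\gamma)(B+\gamma)^{-1/2}$ have mean $I$ and norm at most $2/\gamma$. By the Chernoff bound, $B\preceq\frac2L\sum_iB_{u_i}+\gamma I$ with the stated probability. Evaluating both sides at $v_0$ gives
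\[
Q_h^2\lesssim\frac1L\sum_iQ_{h,u_i}^2+\gamma X_2^2+h^{2\alpha+2k},
\]
and we conclude by \eqref{eq:QW}.
\end{proof}

\subsection{A weighted Bessel inequality}

The weight $\ell_u(t)$ can be as large as $1/h$. The next lemma shows that this costs at most a logarithm for our test functions.

\begin{lemma}\label{lem:bessel}
For $h\le r\le1$, the function $F_r(z)=\int\psi_{z,r}\,\dd(\nu-\mu)$ satisfies
\[
\|F_r\|_{L^\infty(\supp\chi)}\lesssim r^{-1/2}Q_h,\qquad\|F_r\|_{L^2(\supp\chi)}\lesssim r^{(k-1)/2}\Lambda(r)^{1/2}Q_h.
\]
\end{lemma}

\begin{proof}
Put $\tilde q_z(\xi)=\ii|\Sph|\,|\xi|^dq_z(\xi)/\widehat K(h\xi/r)$. These functions satisfy \eqref{eq:support} and have uniformly bounded derivatives. Define
\[
\Psi_z(u,t)=\frac1r\int_0^\infty\tilde q_z(\tau u)\,\ee^{\ii\tau(t-\ps u{G(z)})/r}\dd\tau.
\]
Deconvolving $\psi_{z,r}$ by $K_h$, passing to polar coordinates in $\xi$ and integrating by parts in $t$, we get
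\begin{equation}\label{eq:ridge}
F_r(z)=-\iint\Psi_z(u,t)H_u(t)\,\dd t\,\dd\sig(u).
\end{equation}
Let $\|\cdot\|_\ell$ be the norm of $L^2(\ell_u(t)\dd t\,\dd\sig(u))$, and let $\Psi[\varphi]=\int\varphi(z)\Psi_z\,\dd z$ for $\varphi\in L^2(\supp\chi)$. By Cauchy--Schwarz and duality, it is enough to prove
\begin{equation}\label{eq:goal}
\|\Psi_z\|_\ell^2\lesssim r^{-1},\qquad\|\Psi[\varphi]\|_\ell^2\lesssim r^{k-1}\Lambda(r)\|\varphi\|_2^2.
\end{equation}
We write $x=G(z)$ and $x'=G(z')$.

\emph{Step 1: the unweighted bound.} By Plancherel's theorem in $t$,
\[
\iint\Psi_z\overline{\Psi_{z'}}\,\dd t\,\dd\sig=\frac Cr\int\tilde q_z(\xi)\overline{\tilde q_{z'}(\xi)}\,|\xi|^{1-d}\ee^{\ii\ps\xi{x'-x}/r}\dd\xi.
\]
This is $O(r^{-1}(1+|z-z'|/r)^{-k-1})$ by integration by parts. Schur's test gives
\begin{equation}\label{eq:unweighted}
\iint|\Psi[\varphi]|^2\,\dd t\,\dd\sig\lesssim r^{k-1}\|\varphi\|_2^2.
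\end{equation}

\emph{Step 2: hyperplanes through a point.} By the definition of $\ell_u$, the inner product of $\Psi_z$ and $\Psi_{z'}$ for $\|\cdot\|_\ell$ equals $\int I_y(z,z')\lambda(y)\dd y$, where
\[
I_y(z,z')=\int\Psi_z(u,\ps uy)\overline{\Psi_{z'}(u,\ps uy)}\,\dd\sig(u).
\]
This is an integral in $(u,\tau,\tau')$ with phase $\ps u{\tau(y-x)-\tau'(y-x')}/r$. Substitute $\xi=\tau'u$ and $\tau=(1-s)\tau'$. Then
\[
I_y(z,z')=\frac C{r^2}\int_{s<1}\int\tilde q_z((1-s)\xi)\overline{\tilde q_{z'}(\xi)}\,|\xi|^{2-d}\,\ee^{\ii\ps\xi{x'-x-s(y-x)}/r}\dd\xi\,\dd s.
\]
Only bounded $s$ contribute, by \eqref{eq:support}. Integrating by parts in $\xi$ yields
\begin{equation}\label{eq:secant}
|I_y(z,z')|\lesssim r^{-2}\int_{|s|\le C}\Big(1+\frac{|x'-x-s(y-x)|}r\Big)^{-k-3}\dd s.
\end{equation}
Moving $y$ by at most $3h\le3r$ changes the right side by a bounded factor. When we integrate this bound against $\lambda$, we may therefore take $y=G(z'')$ and integrate against $\dd\vol(z'')$. For $z'=z$, the bound is at most $C/(r|y-x|)$. Since $k>1$, its integral is $O(1/r)$. This is the first part of \eqref{eq:goal}.

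\emph{Step 3: splitting the weight.} Let $\mathsf P_z$ be the orthogonal projector onto $T_{G(z)}\M$. By \eqref{eq:support}, there is $c_0>0$ such that $\Psi_z(u,\cdot)=0$ unless $|\mathsf P_zu|\ge3c_0$. Split $\supp\chi$ into a bounded number of pieces of small fixed diameter. We may assume that $\varphi$ is supported in one piece $\mathsf A$. Let $\mathsf P=\mathsf P_{z_0}$ for some $z_0\in\mathsf A$. If the diameter is small enough, then $\Psi[\varphi](u,\cdot)=0$ unless $|\mathsf Pu|\ge2c_0$, and $\Gamma=G(\mathsf A)$ satisfies
\begin{equation}\label{eq:cone}
|(I-\mathsf P)(y_1-y_2)|\le\tfrac14c_0|y_1-y_2|\qquad\text{for all }y_1,y_2\in\Gamma.
\end{equation}
Let $\Sr_1=\{z''\in\Sr:\|\mathsf P_{z''}-\mathsf P\|\le c_0\}$ and $\Sr_2=\Sr\setminus\Sr_1$. Restricting $\vol$ to these sets in the definition of $\lambda$ splits the weight as $\ell=\ell^1+\ell^2$.

If $|\mathsf Pu|\ge2c_0$ and $z''\in\Sr_1$, then $|\mathsf P_{z''}u|\ge c_0$. So \eqref{eq:slab} and the upper bound in \eqref{eq:ell}, restricted to $\Sr_1$, give $\ell^1_u\lesssim1$ for all relevant $u$. The contribution of $\ell^1$ is thus controlled by \eqref{eq:unweighted}.

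\emph{Step 4: the contribution of $\ell^2$.} We claim that every set $\Gamma\subset\R^d$ with property \eqref{eq:cone} satisfies
\begin{equation}\label{eq:cross}
\vol\{z''\in\Sr_2:\ \dist(G(z''),\Gamma)\le t\}\lesssim t\qquad(t>0).
\end{equation}
Let $z_1\in\Sr_2$. Projectors of equal rank satisfy $\|\mathsf P_{z_1}-\mathsf P\|=\|(I-\mathsf P)\mathsf P_{z_1}\|$. In a chart around $z_1$, there is therefore a direction $v$ with $|(I-\mathsf P)DG(z_1)v|\ge c_0|DG(z_1)v|$. Since $DG$ is Lipschitz, there is a ball of fixed radius around $z_1$ in which
\[
|(I-\mathsf P)(G(z_2)-G(z_3))|\ge\tfrac12c_0|G(z_2)-G(z_3)|\quad\text{whenever }z_2-z_3\in\R v.
\]
If both $G(z_2)$ and $G(z_3)$ are within $t$ of $\Gamma$, this inequality and \eqref{eq:cone} force $|z_2-z_3|\lesssim t$. Fubini's theorem, applied in a bounded number of such balls covering $\Sr_2$, proves \eqref{eq:cross}.

We now apply Schur's test to the Hermitian kernel $\ps{\Psi_z}{\Psi_{z'}}_{\ell^2}$ on $\mathsf A\times\mathsf A$, using \eqref{eq:secant}. Fix $z$ and $s\ne0$. The dilate $\Gamma_s=x+(G(\mathsf A)-x)/s$ has property \eqref{eq:cone}. Since $G$ is bi-Lipschitz,
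\[
\int_{\mathsf A}\Big(1+\frac{|G(z')-x-s(y-x)|}r\Big)^{-k-3}\dd z'\lesssim r^k\Big(1+\frac{|s|\dist(y,\Gamma_s)}r\Big)^{-2}.
\]
Put $y=G(z'')$ and integrate over $\Sr_2$. By \eqref{eq:cross}, the result is at most $Cr^k\min(1,r/|s|)$. Consequently
\[
\sup_{z\in\mathsf A}\int_{\mathsf A}|\ps{\Psi_z}{\Psi_{z'}}_{\ell^2}|\,\dd z'\lesssim r^{k-2}\int_{|s|\le C}\min(1,r/|s|)\,\dd s\lesssim r^{k-1}\log(\ee/r).
\]
This proves \eqref{eq:goal} with $\Lambda(r)=\log(\ee/r)$.

\emph{Step 5: the transversal case.} Let $\Omega=\{(u,t):\dist((u,t),\mathcal T)\ge c_{\mathcal T}\}$. By compactness, $|\ps u{G_0}-t|+|\nabla\ps u{G_0}|$ is bounded below on $\Omega\times\Sr$. After reducing $\delta_0$, the same is true with $G$ in place of $G_0$. By \eqref{eq:slab} and \eqref{eq:ell}, $\ell\lesssim1$ on $\Omega$, so this region is controlled by \eqref{eq:unweighted}. Outside $\Omega$, \eqref{eq:avoid} shows that either $\Psi_z(u,\cdot)=0$ or $|t-\ps u{G(z)}|\ge c_{\mathcal T}$. Integration by parts in $\tau$ then gives $|\Psi_z(u,t)|\lesssim r^k$. Since $\iint\ell_u\,\dd t\,\dd\sig=\vol(\Sr)$, we obtain \eqref{eq:goal} with $\Lambda=1$.
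\end{proof}

\subsection{Recovering the displacement}

\begin{lemma}\label{lem:stab}
If $c_1$ is small enough, $h\le c_1$ and $X_\infty\le c_1h$, then for all $s\in[h,1]$,
\[
X_2\lesssim s^\alpha+s^{-(k-1)/2}\Lambda(s)^{1/2}Q_h,\qquad X_\infty\lesssim s^\alpha+s^{-(k-1/2)}Q_h.
\]
\end{lemma}

\begin{proof}
Let $p\in\{2,\infty\}$ and $D_j=\sum_\chi\big(2^{-j}\|\Pi_j(\chi a)\|_p+\|\Pi_j(\chi\bar w)\|_p\big)$. By \eqref{eq:besov} and Lemma~\ref{lem:graph},
\begin{equation}\label{eq:sumD}
X_p\lesssim\sum_{j\ge0}D_j,\qquad D_j\lesssim2^{-j\alpha}.
\end{equation}

\emph{Step 1: intermediate frequencies.} Let $j\ge1$ with $r=2^{-j}\ge h$. Put
\[
\mathcal M(z)=r^{-k}\int_\Sr\big(1+\dist(z,z')/r\big)^{-k-1}(|w|+|b|)(z')\,\dd\vol(z'),
\]
so that $\|\mathcal M\|_p\lesssim X_p$. We claim that, for $z\in\supp\chi$,
\begin{equation}\label{eq:lin}
r^{1-k}\frac{\chi(z)}{\vartheta(z)}F_r(z)=e_0\,r\,\Pi_j(\chi a)(z)+\rho'(z)\ps e{\Pi_j(\chi\bar w)(z)}+O\Big(\Big(r+\frac{X_\infty}r\Big)\mathcal M(z)\Big).
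\end{equation}
To see this, write
\begin{equation}\label{eq:split}
F_r(z)=\int(\psi_{z,r}\circ G)\,a\,\dd\vol+\int(\psi_{z,r}\circ G'-\psi_{z,r}\circ G)\,\rho'\,\dd\vol.
\end{equation}
For $z'$ within a small fixed distance of $z$, put $y=(z'-z)/r$. We have
\begin{gather*}
(G(z')-G(z))/r=DG(z)y+O(r|y|^2),\\
|DG(z')-DG(z)|+|E(z')-E(z)|\lesssim r|y|.
\end{gather*}
The segment between $DG(z)y$ and $(G(z')-G(z))/r$ stays at distance at least $c|y|$ from the origin. The functions $\psi_z$ are uniformly Schwartz. So \eqref{eq:jet} gives, with $\omega=(1+|y|)^{-k-1}$,
\begin{align*}
\psi_{z,r}(G(z'))&=e_0\kappa(y)+O(r\omega),\\
\nabla_{z'}\big[\psi_{z,r}(G(z'))\big]&=e_0r^{-1}\nabla\kappa(y)+O(\omega),\\
\psi_{z,r}(G'(z'))-\psi_{z,r}(G(z'))&=r^{-1}\kappa(y)\ps e{\bar w(z')}+O\big((|w(z')|+r^{-2}|w(z')|^2)\,\omega\big).
\end{align*}
The last line uses Taylor's formula and $|w|\le r$. For $z'$ farther from $z$, all the kernels involved and their derivatives are smaller than any power of $r$.

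Since $\chi/\vartheta$ is smooth, the first two lines show that the function
\[
z'\mapsto\frac{\chi(z)}{\vartheta(z)}\psi_{z,r}(G(z'))-e_0\frac{\chi(z')}{\vartheta(z')}\kappa\Big(\frac{z'-z}r\Big)
\]
has gradient $O((1+\dist(z,z')/r)^{-k-1})$ on all of $\Sr$. We integrate it against $a=-\dive b$, integrate by parts and multiply by $r^{1-k}$. The first integral in \eqref{eq:split} then gives the first term of \eqref{eq:lin}, with error $O(r\mathcal M)$. In the second integral, we use the third line and replace $\chi(z)\rho'(z')\vartheta(z')/\vartheta(z)$ by $\rho'(z)\chi(z')$. These two factors differ by $O(r|y|)$, because $\rho'$ is Lipschitz. This proves \eqref{eq:lin}.

For $z\in\R^k\setminus\supp\chi$, we have $|\chi(z')|\lesssim|z-z'|$. After the same integration by parts, both $r\Pi_j(\chi a)(z)$ and $\Pi_j(\chi\bar w)(z)$ are bounded by
\[
Cr^{1-k}\int_{\mathsf O}(1+|z-z'|/r)^{-k-1}(|w|+|b|)(z')\,\dd z',
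\]
whose $L^p(\R^k)$ norm is $O(rX_p)$. Letting $(e_0,e)$ run through the basis and applying Lemma~\ref{lem:bessel}, we get
\begin{equation}\label{eq:mid}
D_j\lesssim\theta_p(r)Q_h+(r+X_\infty/r)X_p,\qquad\theta_2(r)=r^{-(k-1)/2}\Lambda(r)^{1/2},\quad\theta_\infty(r)=r^{-(k-1/2)}.
\end{equation}

\emph{Step 2: low frequencies.} We show that, for every $j_0$ and $\varepsilon>0$, there is $C_{j_0,\varepsilon}$ such that, for all small enough $h$,
\begin{equation}\label{eq:low}
\sum_{j\le j_0}D_j\le\varepsilon X_p+C_{j_0,\varepsilon}Q_h.
\end{equation}
Let $f$ be supported in a fixed ball of $\R^d$, with $\|f\|_{\Hol^2}\le1$, and let $f_\delta=K_\delta*f$. The function $f-K_h*f_\delta$ has Lipschitz constant $O(\delta+h)$. Writing $f_\delta$ as an average of ridge functions, as in \eqref{eq:ridge}, we bound $|\int K_h*f_\delta\,\dd(\nu-\mu)|$ by $C_\delta\iint|H_u|\,\dd t\,\dd\sig$. This is at most $C'_\delta Q_h$ by Cauchy--Schwarz. With \eqref{eq:coupling}, we obtain
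\begin{equation}\label{eq:smooth}
\Big|\int f\,\dd(\nu-\mu)\Big|\le C(\delta+h)X_p+C'_\delta Q_h\qquad\text{for all }\delta\in(0,1].
\end{equation}
Let $\varphi$ be smooth and supported in $\supp\chi$. Let $\chi_0$ be a smooth cutoff supported in the tube and equal to one on all the manifolds of Lemma~\ref{lem:graph}. Then
\[
\int\varphi\,a\,\dd\vol=\int\chi_0\,(\varphi\circ\pi)\,\dd(\nu-\mu).
\]
Let $\tilde\varphi$ be a mollification of the Lipschitz function $\varphi/\rho'$ at a small scale $\delta'$, and let $E_i$ be the $i$-th column of $E$. Then
\[
\int\tilde\varphi\,\rho'\,\bar w_i\,\dd\vol=\int\chi_0(x)\tilde\varphi(\pi x)\ps{x-G(\pi x)}{E_i(\pi x)}\,\dd(\nu-\mu)(x).
\]
The left side differs from $\int\varphi\bar w_i\,\dd\vol$ by $O(\delta'\|\varphi\|_{C^2}X_p)$. The test function on the right has $\Hol^2$ norm at most $C_{\delta'}\|\varphi\|_{C^2}$. For $j\le j_0$, the values $\Pi_j(\chi a)(z)$ and $\Pi_j(\chi\bar w_i)(z)$ are integrals of $a$ and $\bar w_i$ against such a function $\varphi$, with $\|\varphi\|_{C^2}\le C_{j_0}(1+|z|)^{-k}$. Choosing $\delta'$, then $\delta$, then $h$ small, we deduce \eqref{eq:low} from \eqref{eq:smooth}.

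\emph{Step 3: summation.} We use \eqref{eq:low} for $j\le j_0$, then \eqref{eq:mid} for $j>j_0$ with $2^{-j}\ge s$, and \eqref{eq:sumD} for the remaining $j$. This gives
\[
X_p\le C\big(s^\alpha+\theta_p(s)Q_h+C_{j_0,\varepsilon}Q_h\big)+C(\varepsilon+2^{-j_0}+c_1)X_p,
\]
where $C$ does not depend on $j_0$, $\varepsilon$ or $c_1$. Choose $j_0$ large, then $\varepsilon$ and $c_1$ small. The last term is absorbed by the left side, and $\theta_p(s)\ge1$.
\end{proof}

\section{Postponed proofs}\label{app:proofs}

\subsection{Interpolation inequality: Proof of Theorem~\ref{thm:comp}}

By compactness of $\K$, it is enough to treat those $g$ with $\SW_2(\mu_g,\mu_{g_0})<\delta$, where $g_0\in\K$ is fixed and $\delta>0$ may depend on $g_0$. We then intersect finitely many events. Put $\mu=\mu_g$, $\nu=\mu_{g'}$ and $S=\SW_{2,L}(\mu,\nu)$. Let $h_0\le c_1$ be a small constant. Since $\W_2(\mu,\nu)\le2R$, we may assume $h\le h_0$ and $S\le\delta$.

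\emph{The event.} The functions $u\mapsto\W_2^2(\us\mu,\us\nu)$ are uniformly bounded and uniformly Lipschitz. Hoeffding's inequality on a finite net of such functions shows that $|\SW_{2,L}^2-\SW_2^2|\le\delta^2$ for all pairs in the model, with probability at least $1-C\ee^{-cL}$. We also require the events of Lemma~\ref{lem:sampling} at all scales $t=2^ih\le h_0$, $i\ge0$, with
\[
\gamma=c_2h^{k-1}/\Lambda(h),
\]
where $c_2$ is a small constant. The total probability of failure is at most $C\ee^{-cL}+Ch^{-N}\ee^{-\gamma L/16}$, which is $O(h^\alpha)$ by the assumption on $L$.

\emph{Choice of a scale.} On this event, $\mu$ and $\nu$ are within $3\delta$ of $\mu_{g_0}$ in $\SW_2$. For small $\delta$, Appendix~\ref{app:prelim} applies and $X_\infty$ is as small as we wish. Put $\phi(t)=t^{\alpha+(k-1)/2}\Lambda(t)^{-1/2}$. Let $t$ be the smallest of the scales $2^ih\le h_0$ such that
\begin{equation}\label{eq:scale}
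X_\infty\le c_1t\qquad\text{and}\qquad S\le\phi(t).
\end{equation}
It exists if $\delta$ is small enough in terms of $h_0$, since one of these scales exceeds $h_0/2$. Lemmas~\ref{lem:sampling} and~\ref{lem:stab} at scale $t$ give
\[
X_2\lesssim t^\alpha+t^{-(k-1)/2}\Lambda(t)^{1/2}\big(S+\sqrt\gamma X_2+t^{\alpha+k}\big)\lesssim t^\alpha+\sqrt{c_2}\,X_2.
\]
For small $c_2$, it follows that $X_2\lesssim t^\alpha$, and then that $Q_t\lesssim t^{\alpha+(k-1)/2}$. By \eqref{eq:coupling}, $\W_2(\mu,\nu)\lesssim t^\alpha$. If $t=h$, this proves \eqref{eq:comp}.

\emph{The case $t\ge2h$.} Apply the second bound of Lemma~\ref{lem:stab} at scale $t$, with $s=t^{1/2+1/(4k)}$. Since $\alpha\ge2$,
\[
X_\infty\lesssim t^{1+1/(2k)}+t^{\alpha-1/2}\lesssim t^{1+1/(2k)}.
\]
If $h_0$ is small enough, this is at most $c_1t/2$. By minimality of $t$, the second condition in \eqref{eq:scale} must fail at $t/2$. As $\phi(t)/t^\alpha$ is increasing,
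\[
S>\phi(t/2)\ge(t/2)^\alpha\,h^{(k-1)/2}\Lambda(h)^{-1/2}.
\]
Hence $\W_2(\mu,\nu)\lesssim t^\alpha\lesssim h^{-(k-1)/2}\Lambda(h)^{1/2}S$. \qed

\subsection{Goodness of fit: Proof of Theorem~\ref{thm:fit}}

Write $h=h_n$, so that $nh^{2\beta+k}=1$, and choose $J$ with $h/2<2^{-J}\le h$. The points $Z_i=g_\star^{-1}(Y_i)$ are i.i.d.\ with law $U$. Let $U_n$ be their empirical measure.

\emph{Step 1: construction.} Put $P_j^\pm=P_j\pm P_{j-1}$, so that $\sum_{j=0}^JP_j^-P_j^+=P_J^2-P_{-1}$. The kernel $p_j$ of $P_j^+$ is nonnegative, has mass $2$ and is at most $C2^{jk}$. The random functions $y_j=P_j^+(U_n-U)$ are therefore centered, with $\E\,y_j(z)^2\lesssim2^{jk}/n$. Let $T_j:\R\to[-\tau_j,\tau_j]$ be the truncation at level
\[
\tau_j=\delta h^\beta2^{-(J-j)/2},
\]
where $\delta$ is a small constant, and set
\[
f=\sum_{j=0}^JP_j^-\big(T_j(y_j)-\E\,T_j(y_j)\big).
\]
Then $\int f\,\dd U=0$ and $\|f\|_{C^t}\lesssim\sum_j2^{jt}\tau_j\lesssim\delta h^{\beta-t}$. So $f$ is always a $C\delta$-perturbation at scale $h$. Let $\Phi$ be given by Lemma~\ref{lem:moser} and put $\tilde g=g_\star\circ\Phi$. Since $R_0<R$, we can fix $\delta$ so that $\tilde g\in\Theta$, $\iota(\tilde g)\ge1/R$ and $|f|\le1/2$. We have $\mu_{\tilde g}=g_{\star\sharp}((1+f)U)$. Since $k\ge3$,
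\[
\big(\E\,\W_2^2(\mu_{\tilde g},\mu_\star)\big)^{1/2}\lesssim\big(\E\|f\|^2_{\dot H^{-1}(U)}\big)^{1/2}\lesssim\sum_{j\le J}2^{-j}\Big(\frac{2^{jk}}n\Big)^{1/2}\lesssim h^\alpha.
\]

\emph{Step 2: sets of finite perimeter.} We claim that, for every deterministic set $A\subset\Z$ of finite perimeter,
\begin{equation}\label{eq:per}
\E\Big(U_n(A)-\int_A(1+f)\,\dd U\Big)^2\lesssim\frac hn\Per(A).
\end{equation}
Put $e_j(y)=y-T_j(y)$ and $\Xi_j=\int e_j(y_j)\,P_j^-1_A\,\dd U$. The quantity inside the square equals
\[
\int(I-P_J^2)1_A\,\dd(U_n-U)+\sum_{j=0}^J(\Xi_j-\E\,\Xi_j).
\]
By \eqref{eq:buser}, the first term has variance $O(h\Per(A)/n)$.

We bound the variance of $\Xi_j$ by the Efron--Stein inequality. The function $y_j'=y_j-p_j(\cdot,Z_1)/n$ is independent of $Z_1$, and so is the set $B=\{z:|y_j'(z)|+\|p_j\|_\infty/n>\tau_j\}$. Since $e_j$ is $1$-Lipschitz and vanishes on $[-\tau_j,\tau_j]$,
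\[
|e_j(y_j)-e_j(y_j')|\le n^{-1}p_j(\cdot,Z_1)1_B.
\]
Integrating first in $Z_1$, and using that $P_j^+$ has norm at most $2$ on $L^2$, we get
\[
\operatorname{Var}\Xi_j\le\frac1n\E\big\|P_j^+\big(1_B|P_j^-1_A|\big)\big\|_2^2\le\frac4n\|P_j^-1_A\|_2^2\,\sup_z\mathbb P(z\in B).
\]
As $2^{jk}\lesssim n$, Chebyshev's inequality gives $\mathbb P(z\in B)\lesssim2^{jk}/(n\tau_j^2)\lesssim2^{-(k-1)(J-j)}$. With \eqref{eq:buser},
\[
\operatorname{Var}\Xi_j\lesssim\frac hn\,2^{-(k-2)(J-j)}\Per(A).
\]
The standard deviations form a geometric series, which proves \eqref{eq:per}.

\emph{Step 3: projections.} Fix $u$. Let $\varphi=\ps u{g_\star}$, $A_t=\{\varphi\le t\}$ and $p(t)=\Per(A_t)$. By the coarea formula, for each Borel set $I\subset\R$,
\[
\int_Ip(t)\,\dd t=\int_{\{\varphi\in I\}}|\nabla\varphi|\,\dd U\lesssim\us\mu_\star(I)\le2\,\us\mu_{\tilde g}(I).
\]
So \eqref{eq:peyre} applies with the weight $cp$. The distribution functions of $\us\hat\mu_n$ and $\us\mu_{\tilde g}$ agree outside $[-R,R]$. Their difference at $t$ is the quantity in \eqref{eq:per} with $A=A_t$. The perimeter cancels, and
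\[
\E\,\W_2^2(\us\hat\mu_n,\us\mu_{\tilde g})\lesssim\int_{-R}^R\frac hn\,\dd t\lesssim\epsilon_n^2.
\]
Finally, let $g\in\Theta$ be arbitrary and take $\varphi=\ps ug$. The empirical distribution function of $m$ samples has variance $U(A_t)(1-U(A_t))/m\lesssim p(t)/m$, by \eqref{eq:buser} with $j=-1$. The same argument gives the last assertion of the theorem. \qed

\subsection{Minimax optimality: Proof of Theorem~\ref{thm:main}}

\emph{Upper bounds.} In case (i), let $\K=\Theta_\star$. In both cases, let $\K'$ be the set of $g\in\Theta$ with $\iota(g)\ge1/R$ whose image is the image of an element of $\K$. This is a compact set of embeddings, all transversal in case (ii). It contains the generator $\tilde g$ of Theorem~\ref{thm:fit}, whose image is the deterministic set $\M=g_\star(\Z)$.

By the triangle inequality and the last part of Theorem~\ref{thm:fit}, $|\mathcal L(g)-\SW_{2,L}(\hat\mu_n,\mu_g)|\le Cm^{-1/2}$ for all $g\in\Theta$. Since $\mathcal L(\hat g)\le\mathcal L(\tilde g)+\eopt$,
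\[
\SW_{2,L}(\mu_{\tilde g},\mu_{\hat g})\le2\,\SW_{2,L}(\hat\mu_n,\mu_{\tilde g})+\eopt+Cm^{-1/2}.
\]
The directions are independent of the data, so the right side has expectation $O(\epsilon_n)$ by \eqref{eq:fit}. We apply Theorem~\ref{thm:comp} with $\K'$, $g=\tilde g$ and $g'=\hat g$, and we bound $\W_2$ by $2R$ outside its event. For any $h$ that satisfies the condition on $L$,
\[
\E\,\W_2(\mu_{\hat g},\mu_\star)\lesssim h_n^\alpha+h^\alpha+h^{-(k-1)/2}\Lambda(h)^{1/2}\,h_n^{\alpha+(k-1)/2}.
\]
Take $h=C'h_n(\log n)^{1/(2\alpha+k-1)}$ in case (i) and $h=C'h_n$ in case (ii). For a large constant $C'$, the condition on $L$ holds and we obtain the stated bounds. The finitely many $n$ for which $h>1$ are covered by enlarging $C$.

\emph{Lower bound.} Work in a chart of $\Z$, in which $\dd U=\vartheta\,\dd z$. Let $h=ch_n$, and let $\varphi\ne0$ be a smooth bump function with integral zero. Take $N\asymp h^{-k}$ translates $\varphi_i=\varphi((\cdot-z_i)/h)$ with disjoint supports. For $\omega\in\{\pm1\}^N$, put $f_\omega=\delta h^\beta\sum_i\omega_i\varphi_i/\vartheta$. If $\delta$ is small, Lemma~\ref{lem:moser} shows that $\mu_\omega=g_{0\sharp}((1+f_\omega)U)$ is generated by an element of $\mathcal V$.

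The function $h\sum_i(\omega_i-\omega_i')\varphi_i\circ g_0^{-1}$ is $C$-Lipschitz on $g_0(\Z)$. By Kantorovich duality,
\[
\W_1(\mu_\omega,\mu_{\omega'})\gtrsim\delta h^{\alpha+k}\,\#\{i:\omega_i\ne\omega'_i\}.
\]
If $\omega$ and $\omega'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the samples is $O(n\delta^2h^{2\beta+k})=O(\delta^2)$. Assouad's lemma \cite{tsybakov} gives a risk of at least $c\delta h^{\alpha+k}N\gtrsim h_n^\alpha$. \qed

\subsection{The number of projections: Proof of Theorem~\ref{thm:ghost}}

Let $g_0$ be a smooth embedding onto the boundary of a smooth convex body of $\R^{k+1}\subset\R^d$ that has a flat face. Take $R_0$ so large that $\|g_0\|_{\Hol^\alpha}<R_0$ and $\iota(g_0)>1/R_0$. Any affine $(k-1)$-plane lies in a hyperplane that passes through an interior point of the body and does not contain $\R^{k+1}$. Such a hyperplane is not tangent, so $g_0$ is transversal. We identify a cube in the flat face with $[0,1]^k$.

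Functions with vanishing projections in finitely many directions are classical in tomography \cite{louis}. We need one that is of comparable size on a fixed proportion of the cube. For an integer $N$, consider the Fej\'er kernel
\[
F(x)=\prod_{i=1}^k\Big(\frac{\sin(\pi Nx_i)}{N\sin(\pi x_i)}\Big)^2.
\]
Its translates by the points $j/N$, $j\in\{0,\dots,N-1\}^k$, are nonnegative and sum to one. For $\omega\in[-1,1]^{N^k}$, put $T_\omega=\sum_j\omega_jF(\cdot-j/N)$. Then $T_\omega(j/N)=\omega_j$ and $|T_\omega|\le1$, and Bernstein's inequality gives $\|T_\omega\|_{C^t}\lesssim N^t$. Fix an integer $q>\alpha+2$ and let
\[
\varphi_\omega(x)=1_{[0,1]^k}(x)\,T_\omega(x)\prod_{i=1}^k\sin^{2q}(\pi x_i).
\]
Then $\|\varphi_\omega\|_{C^t(\R^k)}\lesssim N^t$ for $t\le\alpha+2$.

On the cube, $\varphi_\omega$ is a trigonometric polynomial of degree at most $N+q$ in each variable. For $v\in\R^k$, integration term by term gives
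\[
\int\varphi_\omega(x)\ee^{-\ii s\ps vx}\dd x=P_{\omega,v}(s)\prod_{i:\,v_i\ne0}\frac{\ee^{-\ii sv_i}-1}{\prod_{|l|\le N+q}(2\pi l-sv_i)},
\]
where $P_{\omega,v}$ is a polynomial of degree $O(N)$ that depends linearly on $\omega$. So $O(N)$ linear conditions on $\omega$ make the projection of $\varphi_\omega\,\dd x$ vanish in any given direction of $\R^d$. They also imply $\int\varphi_\omega=0$.

Take $N=\lceil CL^{1/(k-1)}\rceil$ with $C$ large, so that $u_1,\dots,u_L$ impose at most $N^k/2$ conditions. Let $\omega$ be an extreme point of the set of solutions in $[-1,1]^{N^k}$. At least $N^k/2$ of its coordinates equal $\pm1$. At least $N^k/4$ of the corresponding grid points are at distance at least $1/(16k)$ from the boundary of the cube. Around each of these, $\omega_j\varphi_\omega\ge c$ on a ball of radius $c/N$, and these balls are disjoint. The sum over these points of $\omega_j(c/N-|x-j/N|)_+$ is $1$-Lipschitz, and its integral against $\varphi_\omega$ is at least $c'/N$.

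Let $\varsigma=\delta N^{-\beta}\varphi_\omega\,\dd x$, a signed measure on the flat face. The density of $\mu_{g_0}$ on the cube is smooth and positive. Hence $\varsigma=g_{0\sharp}(f_1U)$ for a $C\delta$-perturbation $f_1$ at scale $1/N$. For small $\delta$, Lemma~\ref{lem:moser} gives $g_1\in\Theta_\star$ with $\mu_{g_1}=\mu_{g_0}+\varsigma$. By construction, $\SW_{2,L}(\mu_{g_0},\mu_{g_1})=0$ and $\W_1(\mu_{g_0},\mu_{g_1})\gtrsim N^{-\alpha}$. This proves (i).

For (ii), let $f$ and $\tilde g$ be as in the proof of Theorem~\ref{thm:fit}. Lemma~\ref{lem:moser}, applied to $f$ and $f_1$, gives $\tilde g_1\in\Theta$ with $\mu_{\tilde g_1}=\mu_{\tilde g}+\varsigma$. These two measures have the same projections on $u_1,\dots,u_L$. By Theorem~\ref{thm:fit}, both $\E\,\mathcal L(\tilde g)$ and $\E\,\mathcal L(\tilde g_1)$ are $O(\epsilon_n)$. Since $\mathcal L\ge0$, both generators satisfy \eqref{eq:est} with $\E\,\eopt\lesssim\epsilon_n$. As $\W_1(\mu_{\tilde g},\mu_{\tilde g_1})\gtrsim N^{-\alpha}$, one of them has expected distance at least $cN^{-\alpha}$ from $\mu_\star$. \qed

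\subsection{Genericity: Proof of Proposition~\ref{prop:generic}}

Fix an open ball containing the image of a transversal embedding. A $(k-1)$-plane that misses its closure lies in a hyperplane that misses it too. The other planes form a compact family. The condition that a hyperplane is not tangent is open jointly in the hyperplane and in the embedding, for the $C^1$ topology. This proves openness.

Let $D$ be the dimension of the manifold of affine $(k-1)$-planes. Put $I=D+1$ and $N=2I$. The affine functions vanishing on such a plane $P$ form a space of dimension $d-k+1$. Locally in $P$, choose $I$ of them, $l_1,\dots,l_I$, depending smoothly on $P$, such that any $d-k+1$ of them have linearly independent gradients.

Suppose that $g_q=g+q\circ g$ is an embedding and is not transversal. Then, for some $P$, all the hyperplanes $\{l_i=0\}$ are tangent to its image. Choose a point of tangency for each $i$, and group the indices according to the distinct points $z_1,\dots,z_s\in\Z$ so obtained. The gradients in one group are orthogonal to a $k$-plane. So each group has at most $d-k$ elements, and their gradients are linearly independent.

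Polynomials of degree at most $N$ can interpolate arbitrary values and first derivatives at $s\le I$ distinct points. For fixed $(P,z_1,\dots,z_s)$, the conditions
\[
l_i(g_q(z_j))=0,\qquad D(l_i\circ g_q)(z_j)=0\qquad(i\text{ in group }j)
\]
are therefore $I(k+1)$ independent affine equations on $q$. Their coefficients are locally Lipschitz in $(P,z_1,\dots,z_s)$, because $g\in\Hol^2$. These parameters range over a manifold of dimension $D+sk<I(k+1)$. Hence the exceptional $q$ lie in a countable union of Lipschitz images of sets of lower dimension, which is a null set. \qed

\end{document}
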